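\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Text}{T_{\textup{ext}}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Stochastic SIS Epidemic Eradication under Multi-layer Population Dispersal: Worst-Case Patch Size and Extinction Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when stability of the deterministic SIS model with multi-layer dispersal eradicates the epidemic in the finite population that the model describes. We assume stationary dispersal, bounded infection and recovery rates, and a fixed stability margin. Suppose that there are $N$ individuals, that each class has on average at least $K$ members in each patch, and that in each layer at least $\nu K$ individuals cross every cut per unit time. We prove that $K\ge C\log(2/\nu)$ suffices on every such network, for any number of patches and layers. If each class also has at least $C\log N$ members, then with high probability the epidemic ends in time $O(\log N+(\log N)^2/(K^2\nu))$. Without connectivity, $K\ge C\log N$ suffices. These orders are optimal in the worst case, already for two layers. In particular, for every large $K$ there are strongly connected two-layer networks that are deterministically stable with an absolute margin, but on which the infection persists for a time exponential in the number of patches. A single layer never behaves in this way. Finally, we give a geometric program for designing interventions to which these guarantees apply.
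\end{abstract}

\begin{IEEEkeywords}
Stochastic epidemic models, multi-layer networks, population dispersal, extinction time, optimal intervention
\end{IEEEkeywords}

\section{Introduction}

Interventions against epidemics on networks are usually designed by stabilizing the disease-free equilibrium of a deterministic model~\cite{preciado}. On a static contact network this practice has a rigorous basis. The linearized model bounds the infection probabilities of the stochastic epidemic from above, so a fixed spectral margin forces extinction in logarithmic time~\cite{ganesh}.

This paper seeks such a basis for populations that move. Abhishek and Srivastava~\cite{AS} consider several classes of individuals, each traveling between patches according to its own Markov chain, as in~\cite{arino}. They show that the spectral abscissa of one matrix decides whether their deterministic SIS model converges to the disease-free state, and they minimize it by geometric programming. They compare the model with the stochastic epidemic by simulation on twenty patches.

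There is a specific reason to doubt the comparison on large networks. With several layers, the growth of infection in a patch depends on the mix of classes present, and this mix fluctuates. For any fixed patch size, a large enough network always contains patches with an atypical mix. They may be supercritical, and slow dispersal keeps them so for a long time. The question is whether the infection can survive by moving between them.

Laws of large numbers do not answer this question. They apply on bounded time intervals, either to a fixed network~\cite{kurtz,yeo,pang} or, as in the SIR model of~\cite{nzi}, to patch sizes that grow faster than the logarithm of the number of patches. An SIS model with migration has also been analyzed in a thermodynamic limit of exchangeable patches~\cite{baccelli}.

Another line of work treats infections carried by moving particles in Euclidean geometry. Kesten and Sidoravicius~\cite{KS} use multi-scale analysis to prove that an infection among identical random walks on $\mathbb Z^d$ dies out when recovery is sufficiently fast. See~\cite{BS,gracar} for later results. Convergence of a critical rate to its mean-field value is known on $\mathbb Z^d$ for long-range contacts~\cite{BDS} and for rapidly interchanged particles~\cite{HUVV}. We know of no result that reaches the deterministic threshold for several classes moving on arbitrary networks.

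The influence of rare regions is well known for contact processes with static~\cite{BDSch} and mobile~\cite{dickman} disorder. Our lower bounds borrow two ideas from related work. Rare long-lived clusters can reinfect one another~\cite{CD}, and a density fluctuation of one-dimensional random walks lasts for time $t$ at a probability cost that is exponential only in $\sqrt t$~\cite{DGRS}.

We make four contributions, all for stationary dispersal and bounded infection and recovery rates. First, we prove that a deterministic stability margin, however small, eradicates the stochastic epidemic once the patches exceed a size that does not depend on their number. That size depends only on the margin and, logarithmically, on the weakest cut of the layers. The layers may be directed and non-reversible, and no upper bound is imposed on degrees, dispersal rates, patch sizes or the number of layers. Second, we show that the logarithmic dependence is necessary in the worst case: below it, a stable model can describe an epidemic that persists for an exponentially long time. Third, we incorporate the guarantee into the intervention design of~\cite{AS}. Fourth, we show that our bound on the extinction time, which contains the square of $\log N$, is attained.

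The main tool is Lemma~\ref{lem:key}. Tracing an infection backward in time reveals only a little about the positions of individuals, and we show that so little information cannot locate atypical patches. This replaces a multi-scale analysis in space by one linear integral inequality in time.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:analysis} proves the eradication theorem. Section~\ref{sec:weak} treats weakly connected layers and Section~\ref{sec:gp} treats interventions. Section~\ref{sec:ring} gives the lower bound on the extinction time, and Section~\ref{sec:concl} concludes.

\subsection*{Mathematical notation}
Vector inequalities are entrywise, $\bs 1$ is the vector of ones, and $\mu(\cdot)$ is the spectral abscissa. The letters $c$ and $C$ denote positive absolute constants, whose values may change within a proof. We make no attempt to optimize them.

We use McDiarmid's inequality~\cite{mcd}: if a function of $M$ independent variables changes by at most $d$ when one variable changes, then it exceeds its mean by $u$ with probability at most $e^{-2u^2/(Md^2)}$, and likewise for falling below its mean. For a binomial variable $Y$ with mean $y$ and success probability at most $1/2$, we use
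\begin{equation}\label{eq:binom}
\Prob(Y\ge 2y)\le e^{-y/3},\qquad \Prob(Y\le y/2)\le e^{-y/8},\qquad \Prob(Y=r)\ge (y/r)^re^{-2y},
\end{equation}
where $r$ is a positive integer not exceeding the number of trials.

\section{Stochastic SIS Model with Multi-layer Population Dispersal}\label{sec:model}

There are $n$ patches and $N\ge2$ individuals, divided into $m$ classes. Class $\alpha$ has $N^\alpha$ members, and $\alpha(a)$ denotes the class of individual $a$. Individuals move independently, and those of class $\alpha$ follow a continuous-time Markov chain with generator $Q^\alpha=(q^\alpha_{ij})$. In patch $i$, an infected individual of class $\alpha$ recovers at rate $\delta_i^\alpha$. A susceptible one becomes infected at rate $\beta_i^\alpha$ times the fraction of infected individuals among all those currently in the patch. The initially infected set is arbitrary and may depend on the initial positions. Let $\Text$ be the first time at which nobody is infected.

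\begin{assumption}[\bit{Stationary dispersal and bounded rates}]\label{as:stat}
Each $Q^\alpha$ has a positive stationary distribution $\bs\pi^\alpha$, and the initial positions are independent with laws $\bs\pi^{\alpha(a)}$. The unit of time is such that $0<\beta_i^\alpha\le1$ and $0\le\delta_i^\alpha\le1$.
\end{assumption}

The mean sub-population sizes are $x_i^\alpha=N^\alpha\pi_i^\alpha$. Define
\[
x_i=\sum_\alpha x_i^\alpha,\qquad K=\min_{i,\alpha}x_i^\alpha,\qquad N_{\min}=\min_\alpha N^\alpha .
\]
Let $B$ and $D$ be the diagonal matrices of the rates $\beta_i^\alpha$ and $\delta_i^\alpha$. For $\bs v=(v_i^\alpha)\in\mathbb R^{nm}$, set
\[
(F^*\bs v)_i^\alpha=\bar v_i:=\sum_\sigma\frac{x_i^\sigma}{x_i}v_i^\sigma,\qquad
(L^*\bs v)_i^\alpha=\sum_{j\ne i}q_{ji}^\alpha\frac{x_j^\alpha}{x_i^\alpha}(v_i^\alpha-v_j^\alpha).
\]
The block of $-L^*$ for class $\alpha$ generates the time reversal of its dispersal chain. At stationary dispersal, the deterministic model of~\cite{AS} for the infected fractions $\bs p$ is
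\begin{equation}\label{eq:ode}
\dot{\bs p}=A\bs p-\operatorname{diag}(\bs p)BF^*\bs p,\qquad A=BF^*-D-L^*.
\end{equation}
For strongly connected layers, each with a positive recovery rate somewhere, its disease-free equilibrium is globally asymptotically stable if and only if $\mu(A)\le0$~\cite{AS}. To compare networks of different sizes, we quantify both stability and connectivity.

\begin{assumption}[\bit{Stability with margin $(\gamma,\kappa)$}]\label{as:margin}
For some $\gamma\in(0,1]$ and $\kappa\ge1$, there is a vector $\bs v$ such that
\begin{equation}\label{eq:margin}
\big((1+\gamma)BF^*-D-L^*\big)\bs v\le-\gamma\bs v,\qquad \bs 1\le\bs v\le\kappa\bs 1 .
\end{equation}
\end{assumption}

\begin{assumption}[\bit{$\nu$-connected layers}]\label{as:cut}
For some $\nu\in(0,1]$, every class $\alpha$ and every nonempty proper subset $\mc S$ of the patches satisfy $\sum_{i\in\mc S,\,j\notin\mc S}x_i^\alpha q_{ij}^\alpha\ge\nu K$.
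\end{assumption}

Assumption~\ref{as:cut} holds, for example, if in each layer the edges with rate at least $\nu$ form a strongly connected digraph.

\begin{proposition}[\bit{Existence of a margin}]\label{prop:margin}
Under Assumption~\ref{as:stat}, the following statements hold:
\begin{enumerate}
\item if $A\bs v\le-\gamma_1\bs v$ with $\gamma_1\in(0,1]$ and $\bs 1\le\bs v\le\kappa\bs 1$, then Assumption~\ref{as:margin} holds with $\gamma=\gamma_1/(1+\kappa)$;
\item Assumption~\ref{as:margin} holds for some $(\gamma,\kappa)$ if and only if $\mu(A)<0$. In that case one may take $\kappa=\|A^{-1}\|_\infty$ and $\gamma=1/(\kappa+\kappa^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (i) follows from $BF^*\bs v\le\kappa\bs v$. Since $A$ is Metzler, \eqref{eq:margin} implies $\mu(A)\le-\gamma$. Conversely, if $\mu(A)<0$, put $\bs v=-A^{-1}\bs 1=\int_0^\infty e^{tA}\bs 1\,dt$. From $A\bs 1\ge-\bs 1$ we get $e^{tA}\bs 1\ge e^{-t}\bs 1$, so $\bs v\ge\bs 1$. Now apply (i) with $\gamma_1=1/\kappa$.
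\end{proof}

\section{Analysis of the Stochastic SIS Model}\label{sec:analysis}

\begin{theorem}[\bit{Eradication in finite populations}]\label{thm:main}
There are absolute constants $c,C>0$ such that, under Assumptions~\ref{as:stat} and~\ref{as:margin} and with $\Lambda=\log(\kappa N)$, the following statements hold:
\begin{enumerate}
\item if Assumption~\ref{as:cut} holds and
\begin{equation}\label{eq:K}
K\ge\frac{C}{\gamma^2}\log\frac{2\kappa}{\gamma\nu},
\end{equation}
then each individual is infected at time $t$ with probability at most
\[
\kappa\exp\Big(-c\gamma^2\min\big\{t/\gamma,\;K\sqrt{\nu t},\;N_{\min}\big\}\Big);
\]
\item if, in addition, $N_{\min}\ge C\Lambda/\gamma^2$, then with probability at least $1-1/N$,
\[
\Text\le C\Big(\frac{\Lambda}{\gamma}+\frac{\Lambda^2}{\gamma^4K^2\nu}\Big);
\]
\item if $m=1$, or if $K\ge C\gamma^{-2}\log(\kappa N/\gamma)$, then $\Text\le4\Lambda/\gamma$ with probability at least $1-1/N$, whether or not Assumption~\ref{as:cut} holds.
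\end{enumerate}
\end{theorem}

The proof uses a dual process and two lemmas. Assumptions~\ref{as:stat} and~\ref{as:margin} are in force throughout this section.

\subsection{The dual process}

We use a graphical construction in the manner of Harris~\cite{harris}. Each individual has a Poisson clock of rate $2$. Each ring carries a mark, uniform on $[0,2]$, and a uniformly random ordering of all $N$ individuals. These \emph{clock data} are mutually independent and independent of the trajectories.

Suppose that the clock of an individual $a$ of class $\alpha$ rings while $a$ is in patch $j$. If the mark lies in $[0,\delta_j^\alpha)$, then $a$ becomes susceptible. If it lies in $[1,1+\beta_j^\alpha)$, then $a$ \emph{picks} the first individual in the ordering who is in patch $j$, possibly itself, and becomes infected if that individual is infected. This produces the rates of Section~\ref{sec:model}.

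Fix an individual $a_0$ and reverse time. The reversed trajectories $X_a$ are independent stationary chains generated by the blocks of $-L^*$. Denote their transition matrices by $\hat P_t^\alpha$. The dual process starts from $\xi_0=\{a_0\}$. When the clock of a member of $\xi$ rings, a recovery mark removes that member, and a pick adds the picked individual. If $a_0$ is infected at time $t$, its infection can be traced back to time $0$. Hence
\begin{equation}\label{eq:dual}
\Prob(a_0\text{ is infected at time }t)\le\Prob(\xi_t\ne\emptyset),
\end{equation}
and the right side is non-increasing in $t$. In the rest of this section, time is that of the dual process.

Define
\[
z(t)=\E|\xi_t|,\qquad w(t)=\E\sum_{a\in\xi_t}v^{\alpha(a)}_{X_a(t)},
\]
with $z(t)=0$ for $t<0$. Then $z\le w$ and $w(0)\le\kappa$. We describe patch $j$ at time $t$ by the two statistics
\[
S_j^r=\sum_a g_{aj}^r\,\mathbb I\{X_a(t)=j\},\qquad g_{aj}^1=\frac1{x_j},\qquad g_{aj}^2=\frac{v_j^{\alpha(a)}}{x_j\bar v_j}.
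\]
Both have mean one, and
\begin{equation}\label{eq:g}
g_{aj}^r\le 1/x_j^{\alpha(a)},\qquad x_jg_{aj}^r\le\kappa .
\end{equation}

Call patch $j$ \emph{bad} at time $t$ if $S_j^2>(1+\gamma)S_j^1$. Let $b(t)$ be the expected number of members of $\xi_t$ in bad patches. An individual picked in patch $j$ has mean weight $\bar v_jS_j^2/S_j^1$. This is at most $(1+\gamma)\bar v_j$ unless $j$ is bad, and it is always at most $\kappa$. Applying the generator and using~\eqref{eq:margin}, we obtain
\begin{equation}\label{eq:drift}
\dot w(t)\le-\gamma w(t)+\kappa b(t).
\end{equation}

\subsection{The dual process rarely finds bad patches}

A given patch is unlikely to be bad, but this does not bound $b(t)$, because the dual process tends to survive exactly where patches are bad. We measure how fast information about a position is lost by
\[
H(t)=\Big(\max_{\alpha,i,j}\hat P_t^\alpha(i,j)/x_j^\alpha\Big)^{-1}.
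\]
This function is non-decreasing, and $H(0)=K$.

\begin{lemma}[\bit{Spreading of one individual}]\label{lem:heat}
Under Assumption~\ref{as:cut}, $H(t)\ge\frac12\min\{N_{\min},K\sqrt{\nu t}\}$.
\end{lemma}

This is a Nash-type estimate; see~\cite{DSC} for the method. A proof is given in the Appendix.

\begin{lemma}[\bit{Exposure to bad patches}]\label{lem:key}
Let $0=\tau_0<\tau_1<\dots<\tau_{J+1}$ and $\epsilon=\gamma/10$. Suppose that $\epsilon_l\ge3/H(\tau_l)$ for $0\le l\le J$, and that $\sum_{l=0}^J\epsilon_l\le\epsilon$. Then, for $0\le t\le\tau_{J+1}$,
\begin{equation}\label{eq:key}
b(t)\le2e^{-\epsilon^2K/8}z(t)+\sum_{l=0}^J\frac{288\kappa}{\epsilon_l}\,e^{-\epsilon_l^2H(\tau_l)/72}\int_{t-\tau_{l+1}}^{t-\tau_l}z(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
We first record a standard bound. Let $S$ be a sum of independent variables with values in $[0,1/h]$, with $\E S\le2$, and let $(M_k)$ be its conditional expectations along a filtration. For $0<u\le1$ and either sign,
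\begin{equation}\label{eq:conc}
\Prob\big(\max_k\pm(M_k-\E S)\ge u\big)\le e^{-u^2h/8}.
\end{equation}
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$ gives $\E e^{\lambda(S-\E S)}\le e^{2\lambda^2/h}$ for $|\lambda|\le h$. Doob's maximal inequality with $\lambda=\pm uh/4$ then gives~\eqref{eq:conc}.

\smallskip\noindent\textbf{Revealing one individual at a time:}
Fix $t$. Given the clock data, assign $N+1$ consecutive \emph{slots} to each ring in $(0,t]$, in order of time, and stamp them with the time $s$ of the ring. If the clock belongs to a member $a$ of $\xi_{s-}$, the first slot reveals $j=X_a(s)$. If the mark then calls for a pick, the next slots go through the individuals $a'$ in the attached ordering and reveal whether $X_{a'}(s)=j$, stopping at the first positive answer. All other slots reveal nothing.

Let $\mc F_k$ be generated by the clock data and the answers in the first $k$ slots. The final $\sigma$-field $\mc F_{\textup{end}}$ determines $\xi_t$. Given the clock data, each possible sequence of answers is an intersection of events, each of which concerns a single trajectory up to the current stamp. This has three consequences:
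\begin{itemize}
\item the trajectories are independent given $\mc F_k$;
\item given $\mc F_k$, each trajectory follows its Markov transition law after the current stamp;
\item a slot changes the conditional law of only the individual that it concerns.
\end{itemize}

Let $\eta_{a,k}$ be the law of $X_a(t)$ given $\mc F_k$, and put $\Delta_k=\sum_a\|\eta_{a,k}-\eta_{a,k-1}\|_1$. A slot that reveals a position has $\Delta_k\le2$. Consider a slot with a yes-or-no question whose answer is positive with conditional probability $p$. The law before the slot is the mixture, with weights $p$ and $1-p$, of the two possible laws after it. Therefore $\E[\Delta_k\mid\mc F_{k-1}]\le4p(1-p)\le4p$.

Each ring of a member of $\xi$ yields one revealed position and at most one positive answer, and such rings occur at rate $2|\xi_s|$. Let $\mc W_l$ be the set of slots with stamps in $(t-\tau_{l+1},t-\tau_l]$. It follows that
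\begin{equation}\label{eq:tv}
\E\sum_{k\in\mc W_l}\Delta_k\le12\int_{t-\tau_{l+1}}^{t-\tau_l}z(s)\,ds .
\end{equation}

\smallskip\noindent\textbf{Forecasts of the patches:}
Define the martingales $M_k^r(j)=\E[S_j^r\mid\mc F_k]$, which start at $1$. By~\eqref{eq:g},
\begin{equation}\label{eq:l1}
\sum_jx_j|M_k^r(j)-M_{k-1}^r(j)|\le\kappa\Delta_k .
\end{equation}
For $k\in\mc W_l$, the \emph{displacement} of a martingale at slot $k$ is the absolute difference between its value at $k$ and its value just before $\mc W_l$. Let $\zeta_j$ be the first slot at which the displacement of $M^1(j)$ or $M^2(j)$ exceeds the threshold $\epsilon_l$ of the current set $\mc W_l$. Call $j$ \emph{flagged} if there is such a slot. Before $\zeta_j$, or throughout if $j$ is not flagged, both martingales lie in $[1-\epsilon,1+\epsilon]$.

Fix $j$, $r$ and $l$ with $\tau_l<t$. Up to the end of $\mc W_l$, the Markov property gives $M_k^r(j)=\E[\tilde S\mid\mc F_k]$, where
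\[
\tilde S=\sum_ag_{aj}^r\,\hat P_{\tau_l}^{\alpha(a)}\big(X_a(t-\tau_l),j\big).
\]
By~\eqref{eq:g}, the summands lie in $[0,1/H(\tau_l)]$. A slot changes the conditional law of at most one summand. Hence the steps of $M^r(j)$ in $\mc W_l$ have size at most $1/H(\tau_l)\le\epsilon_l/3$.

Let $\sigma$ be the first slot of $\mc W_l$ at which the displacement of $M^r(j)$ is at least $\epsilon_l/3$. The displacement at $\sigma$ is at most $2\epsilon_l/3$. Suppose that $\zeta_j\in\mc W_l$ and that $M^r(j)$ causes the flag. Then $\sigma<\zeta_j$, so $M_\sigma^r(j)\le2$, and the martingale moves by at least a further $\epsilon_l/3$ within $\mc W_l$. Given $\mc F_\sigma$, the summands of $\tilde S$ are independent, so~\eqref{eq:conc} applies to this further move. Bounding the probability that $\sigma$ exists by Markov's inequality, we see that the event in question has probability at most
\[
2e^{-\epsilon_l^2H(\tau_l)/72}\cdot\frac3{\epsilon_l}\,\E\sum_{k\in\mc W_l}|M_k^r(j)-M_{k-1}^r(j)| .
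\]
Multiply by $x_j$ and sum over $j$, $r$ and $l$. By~\eqref{eq:tv} and~\eqref{eq:l1},
\begin{equation}\label{eq:flag}
\sum_jx_j\Prob(j\text{ is flagged})\le\sum_{l=0}^J\frac{144\kappa}{\epsilon_l}e^{-\epsilon_l^2H(\tau_l)/72}\int_{t-\tau_{l+1}}^{t-\tau_l}z(s)\,ds .
\end{equation}

\smallskip\noindent\textbf{Flagged patches:}
The number of members of $\xi_t$ in patch $j$ is at most its whole population $x_jS_j^1$. By optional stopping,
\[
\E\big[x_jS_j^1\,\mathbb I\{j\text{ is flagged}\}\big]=x_j\E\big[M_{\zeta_j}^1(j)\,\mathbb I\{j\text{ is flagged}\}\big]\le2x_j\Prob(j\text{ is flagged}).
\]
With~\eqref{eq:flag}, this shows that flagged patches contribute at most the sum in~\eqref{eq:key}.

\smallskip\noindent\textbf{Unflagged patches:}
Condition on $\mc F_{\textup{end}}$. Take $a\in\xi_t$ and an unflagged patch $j$, and condition also on $X_a(t)=j$. Then each $S_j^r$ is a sum of independent variables in $[0,1/K]$, and its mean is within $\epsilon+1/K\le2\epsilon$ of $1$. By~\eqref{eq:conc}, except with probability at most $2e^{-\epsilon^2K/8}$,
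\[
S_j^2/S_j^1\le(1+3\epsilon)/(1-3\epsilon)\le1+\gamma .
\]
Averaging over $X_a(t)$ and summing over $a\in\xi_t$ gives the first term of~\eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $T>0$ and $0\le\lambda\le\gamma/2$. Put $u(s)=e^{\lambda s}w(s)$ and $u^*=\max_{[0,T]}u$. Suppose that, for some $\theta\le\gamma/4$,
\begin{equation}\label{eq:theta}
\kappa b(s)\le\theta u^*e^{-\lambda s}\qquad\text{for all }s\in[0,T].
\end{equation}
Then~\eqref{eq:drift} gives $\dot u\le-\gamma u/2+\gamma u^*/4$, so the maximum of $u$ cannot be attained at a positive time. Consequently,
\begin{equation}\label{eq:decay}
\Prob(\xi_T\ne\emptyset)\le w(T)\le\kappa e^{-\lambda T}.
\end{equation}
It remains to verify~\eqref{eq:theta} for suitable $T$ and $\lambda$.

\smallskip\noindent\textbf{Statement (i):}
For $t>0$, put $c_0=10^{-7}$ and
\[
R=\min\{t/\gamma,K\sqrt{\nu t},N_{\min}\},\qquad T=\max\{\gamma R,R^2/(K^2\nu)\},\qquad\lambda=c_0\gamma^2R/T .
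\]
Then $T\le t$ and $\lambda\le\gamma/2$. Let $J\ge0$ be the largest integer with $2^JK\le\max\{R,K\}$. Choose
\[
\tau_l=4^l/\nu\quad(1\le l\le J),\qquad\tau_{J+1}=4^{J+1}K/\nu,\qquad
\epsilon_l=\frac\gamma{100}\big(2^{-l/4}+2^{(l-J)/2}\big).
\]
Since $R<2^{J+1}K$, we have $\tau_{J+1}\ge T$. Since $2^JK\le N_{\min}$, Lemma~\ref{lem:heat} and $H(0)=K$ give $H(\tau_l)\ge2^{l-1}K$ for $0\le l\le J$. Also $\sum_l\epsilon_l\le\gamma/10$, and $\epsilon_lH(\tau_l)\ge\gamma K/200\ge3$ by~\eqref{eq:K}. Thus Lemma~\ref{lem:key} applies, and
\begin{equation}\label{eq:exp1}
\epsilon_l^2H(\tau_l)/72\ge4c_0\gamma^2K\big(2^{l/2}+2^{2l-J}\big).
\end{equation}
We also have
\begin{equation}\label{eq:exp2}
\lambda\min\{\tau_{l+1},T\}\le4c_0\gamma^2K2^{2l-J}.
\end{equation}
For $l<J$, this follows from $\lambda\le c_0\gamma^2K^2\nu/R$ and $R\ge2^JK$. For $l=J$, it follows from $\lambda T=c_0\gamma^2R$ and $R<2^{J+1}K$.

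For $s\le T$, the integral of $z$ over $[s-\tau_{l+1},s-\tau_l]$ is at most $\tau_{l+1}u^*e^{-\lambda s}e^{\lambda\min\{\tau_{l+1},T\}}$. Insert this in~\eqref{eq:key}, and use~\eqref{eq:exp1}, \eqref{eq:exp2} and $\tau_{l+1}\le4^{l+1}K/\nu$. We obtain~\eqref{eq:theta} with
\[
\theta=2\kappa e^{-\gamma^2K/800}+\frac{C\kappa^2K}{\gamma\nu}\sum_{l\ge0}2^{9l/4}e^{-4c_0\gamma^2K2^{l/2}}\le\frac{C\kappa^2}{\gamma^3\nu}e^{-c_0\gamma^2K},
\]
where the last step uses $\gamma^2K\ge1$. This is at most $\gamma/4$ if the constant in~\eqref{eq:K} is large enough. Statement (i), with $c=c_0$, now follows from~\eqref{eq:dual} and~\eqref{eq:decay}.

\smallskip\noindent\textbf{Statement (ii):}
At the stated time, $R\ge2\Lambda/(c_0\gamma^2)$ if $C$ is large. The expected number of infected individuals is then at most $N\kappa e^{-2\Lambda}\le1/N$.

\smallskip\noindent\textbf{Statement (iii):}
Take $\lambda=\gamma/2$ and $T=4\Lambda/\gamma$. If $m=1$, then $S_j^1=S_j^2$, so $b=0$. Otherwise, use Lemma~\ref{lem:key} with $J=0$, $\tau_1=T$ and $\epsilon_0=\gamma/10$. It gives~\eqref{eq:theta} with
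\[
\theta=2\kappa e^{-\gamma^2K/800}+2880\,\kappa^2\gamma^{-1}Te^{2\Lambda-\gamma^2K/7200},
\]
which is at most $\gamma/4$ under the hypothesis on $K$. In both cases, \eqref{eq:decay} and a sum over individuals complete the proof. \hfill$\square$

\begin{remark}[\bit{The deterministic threshold is reached}]
By Proposition~\ref{prop:margin}, Theorem~\ref{thm:main} covers every model with $\mu(A)<0$ once its populations are scaled up enough. Suppose instead that $\mu(A)>0$ in the setting of~\cite{AS}, and let the populations grow proportionally on a fixed network. Starting from full infection, the infected fractions converge on bounded time intervals to a solution of~\eqref{eq:ode}~\cite{kurtz}, which stays above the endemic equilibrium. No bound of the form (i) can then hold. The case $m=1$ of (iii) is the usual comparison with a branching process, and we include it for contrast with the next section.
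\end{remark}

\section{Stochastic SIS Model with Weakly Connected Layers}\label{sec:weak}

The deterministic stability criterion keeps its form when the layers are weakly connected, or not strongly connected at all~\cite[Section IV]{AS}. We now show that it can then give the wrong answer for the stochastic epidemic, however large the patches are.

\begin{theorem}[\bit{Persistence in a deterministically stable model}]\label{thm:persist}
There are absolute constants $\gamma_0,\kappa_0,C>0$ with the following property. For every integer $K\ge C$, every $\nu\in[0,e^{-CK}]$ and every even $n\ge e^{2CK}$, there is a two-layer model on $n$ patches, with $\min_{i,\alpha}x_i^\alpha=K$ and $N\le CKn$, such that:
\begin{enumerate}
\item Assumption~\ref{as:stat} holds, Assumption~\ref{as:margin} holds with margin $(\gamma_0,\kappa_0)$, and Assumption~\ref{as:cut} holds if $\nu>0$;
\item if everybody is infected initially, then with probability at least $1-\exp(-ne^{-CK})$, at least $ne^{-CK}$ individuals are infected at all times up to $\exp(ne^{-CK})$.
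\end{enumerate}
\end{theorem}

\begin{proof}
Put $\omega=10^{10}$, $\rho=e^{-1800K}$ and $k=n/2$. By the choice of $C$, we may assume that $K$ is large, $\nu\le\rho^3$ and $k\ge\rho^{-14}$. We work with the rates below. Dividing all of them by $\omega$ gives the model in the statement and only lengthens the epidemic.

\smallskip\noindent\textbf{Construction:}
There are $k$ districts, each consisting of two patches, a center and a suburb. \emph{Residents} move on a ring through all patches, at rate $\omega\nu$ in each direction, and have mean number $K$ in every patch. \emph{Travelers} move from a center to its suburb at rate $1$, and back at rate $1/\omega$. At rate $1/\omega$ they also jump to the patch of the same type in a uniformly chosen other district. Their mean numbers are $\omega K$ in a center and $\omega^2K$ in a suburb.

The recovery rates are $1$ for residents and $1/\omega$ for travelers. In a center, the infection rates are $\omega/8$ for residents and $1/8$ for travelers. In a suburb, both are $1/(6\omega)$.

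Both layers are reversible. Every cut carries a flux of at least $\omega\nu K$ residents and at least $K\ge\omega\nu K$ travelers. Let $\bs v$ equal $\omega$ for residents, $3$ for travelers in centers, and $2$ for travelers in suburbs. Then $\bar v_i\le4$ in centers and $\bar v_i\le3$ in suburbs. The entries of $A\bs v$ are at most $-\omega/2$, $-1/2$ and $-1/(2\omega)$, respectively. Hence $A\bs v\le-\bs v/(4\omega)$. After division of the rates by $\omega$, Proposition~\ref{prop:margin} gives statement (i).

\smallskip\noindent\textbf{The environment:}
Call a district \emph{crowded} if its center contains exactly $300K$ residents. Call it \emph{regular} if its center contains between $\omega K/2$ and $2\omega K$ travelers. By~\eqref{eq:binom}, at a fixed time a district is crowded with probability at least $\rho$ and irregular with probability at most $\rho^3$.

Let $\mc A$ be the set of states with at least $\rho k/2$ crowded districts and at most $2\rho^3k$ irregular ones. By McDiarmid's inequality, the state at a fixed time lies outside $\mc A$ with probability at most $2e^{-c\rho^6k/K}\le2e^{-\rho^7k}$. The total jump rate of the process is at most $r=CKk$. By stationarity of the positions, exits from $\mc A$ occur at the same mean rate as entrances. Therefore
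\begin{equation}\label{eq:env}
\Prob(\text{the state lies outside }\mc A\text{ at some time in }[0,t])\le2(1+rt)e^{-\rho^7k}.
\end{equation}

\smallskip\noindent\textbf{One crowded district:}
Let $Y$ be the number of infected individuals in the center, and $Z$ the number of infected travelers in the district. Define
\[
U=\frac Z{32}+\sum_{y=0}^{Y-1}d_y,\qquad d_y=\frac12\max\{1-y/K,0\}.
\]
Let $\mc L_0$ be the part of the generator that omits moves of residents and arrivals from other districts. Each of its transitions changes $U$ by at most $1$, and none raises one of $Y,Z$ while lowering the other. Under $\mc L_0$, the count $Z$ decreases at rate $2Z/\omega$ and the count $Y$ decreases at rate at most $2Y$. Since $e^u-1\le2u$ on $[0,1]$, we always have
\begin{equation}\label{eq:crude}
\mc L_0e^{-U}\le e^{-U}\Big(\frac Z{8\omega}+4Yd_{Y-1}\Big)\le e^{-Z/32}\Big(\frac Z{8\omega}+2K\Big).
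\end{equation}
This is at most $3K$, and it is at most $\rho^3$ if $Z>10^{-4}\omega K$.

Now suppose that the district is regular and $Z\le10^{-4}\omega K$. Its center contains at most $3\omega K$ individuals, of whom at least $\omega K/4$ are susceptible travelers. So travelers are infected at rate at least $Y/96$, and each such infection raises $U$ by at least $1/32$. If $Y<K$, residents in the center are infected at rate at least $299Y/24\ge9Y$. Infected travelers enter the center from the suburb at rate at least $Z/\omega-Y$. Each event of the last two kinds raises $U$ by $d_Y$. Using $1-e^{-u}\ge u/2$ on $[0,1]$ and $d_{Y-1}-d_Y\le1/(2K)$, we find
\begin{align*}
e^{U}\mc L_0e^{-U}&\le\frac Z{8\omega}+4Yd_{Y-1}-\frac Y{6144}-\frac{d_Y}2\Big(8Y+\frac Z\omega\Big)\\
&\le\frac Z\omega\Big(\frac18-\frac{d_Y}2\Big)-10^{-4}Y .
\end{align*}
If $Y\le K/2$, the first term is non-positive. If $Y>K/2$, it is at most $10^{-4}Y/4$. In both cases,
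\begin{equation}\label{eq:local}
\mc L_0e^{-U}\le-\tfrac12 10^{-4}\,Ye^{-U}.
\end{equation}

\smallskip\noindent\textbf{The whole network:}
Let $\Psi$ be the sum of $1-e^{-U}$ over the crowded districts. It is at most the number of infected individuals, and its jumps have size at most $2$. Let $\mc L$ be the full generator. We claim that
\begin{equation}\label{eq:Psi}
\mc L\Psi\ge c\rho^2k\qquad\text{at every state in }\mc A\text{ with }\rho k/8\le\Psi\le\rho k/4 .
\end{equation}

Moves of residents contribute at least $-8\omega\nu Kk$. By~\eqref{eq:crude}, the $\mc L_0$-terms of districts that are irregular or have $Z>10^{-4}\omega K$ contribute at least $-7K\rho^3k$. Every other contribution is non-negative, by~\eqref{eq:local} and because arrivals cannot lower $U$.

At least $\Psi-2\rho^3k\ge\rho k/10$ districts are crowded and regular and have $U>0$. If such a district has $Z=0$, then $Y\ge1$ and $U\le K$, so it contributes at least $c\rho$ by~\eqref{eq:local}. If it has $Z\ge1$, it sends out infected travelers at rate at least $1/\omega$. The sum of $e^{-U}$ over the other crowded districts is at least $\rho k/4-1$. Thus the arrivals of these travelers contribute at least
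\[
\frac1\omega\cdot\frac{\rho k/4-1}{k-1}\,\big(1-e^{-1/32}\big)\ge c\rho .
\]
Hence $\mc L\Psi\ge c\rho^2k-CK\rho^3k$, which proves~\eqref{eq:Psi} for large $K$.

At the states in~\eqref{eq:Psi}, we have $\mc Le^{-\vartheta\Psi}\le e^{-\vartheta\Psi}(-c\vartheta\rho^2k+4\vartheta^2r)\le0$ when $\vartheta$ is a small constant times $\rho^2/K$. Consider an entrance of $\Psi$ into $[\rho k/8,\rho k/4]$ from above. By optional stopping, the probability that $\Psi$ next leaves this interval downward, with the state remaining in $\mc A$, is at most $e^{-\vartheta(\rho k/8-2)}\le e^{-\rho^7k}$. The expected number of entrances by time $t$ is at most $rt$. If the initial state lies in $\mc A$, then initially $\Psi\ge(1-e^{-K/4})\rho k/2>\rho k/4$.

Together with~\eqref{eq:env}, this shows that $\Psi\ge\rho k/8$ on $[0,t]$ except with probability at most $3(1+rt)e^{-\rho^7k}$. Take $t=e^{\rho^8k}$. Since $\rho^7k\ge\sqrt k$, the failure probability is at most $e^{-\rho^8k}$. This proves statement (ii).
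\end{proof}

\begin{remark}[\bit{Worst-case patch size}]
Fix a margin with $\gamma\le\gamma_0$ and $\kappa\ge\kappa_0$. Theorems~\ref{thm:main} and~\ref{thm:persist} show that, in the worst case over networks with at least two layers, the patch size needed to justify the deterministic criterion has order
\[
\log\min\{N,\,2/\nu\}.
\]
The case $\nu=0$ shows that no patch size independent of the network suffices if one class does not move.
\end{remark}

\section{Optimal Intervention with Finite-Population Guarantees}\label{sec:gp}

We adapt the geometric program of~\cite{AS}, which follows the approach of~\cite{preciado}. Let $\bar q$ be the largest exit rate of the dispersal chains, so that $\bar qI-L^*$ is non-negative. Put $\hat\delta_i^\alpha=2-\delta_i^\alpha$ and $\hat D=2I-D$. Suppose that the total cost is a posynomial in the variables $\beta_i^\alpha$ and $\hat\delta_i^\alpha$, and that each rate ranges over an interval allowed by Assumption~\ref{as:stat}. For fixed $(\gamma,\kappa)$, we minimize the cost over the rates and $\bs v$, subject to
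\begin{equation}\label{eq:gp}
\frac{\big(\big((1+\gamma)BF^*+\hat D+(\bar qI-L^*)+\gamma I\big)\bs v\big)_i^\alpha}{(2+\bar q)\,v_i^\alpha}\le1,\qquad1\le v_i^\alpha\le\kappa,\qquad\text{for all }i,\alpha .
\end{equation}
This is a geometric program.

\begin{corollary}[\bit{Certified interventions}]
Under Assumptions~\ref{as:stat} and~\ref{as:cut}, with $K\ge1$ and the constant $C\ge2$ of Theorem~\ref{thm:main}, the following statements hold:
\begin{enumerate}
\item if~\eqref{eq:K} holds, then statements (i) and (ii) of Theorem~\ref{thm:main} apply to every feasible point of~\eqref{eq:gp};
\item suppose that an intervention achieves only $A\bs v\le\bs 0$, with $\bs 1\le\bs v\le\kappa\bs 1$, and put
\[
\gamma=\sqrt{C\log(2\kappa K/\nu)/K}.
\]
If $\delta_i^\alpha+\gamma\le1$ for all $i,\alpha$, then the same statements apply to the rates $\beta_i^\alpha/(1+\gamma)$ and $\delta_i^\alpha+\gamma$.
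\end{enumerate}
\end{corollary}
\begin{proof}
The constraints~\eqref{eq:gp} are a rearrangement of~\eqref{eq:margin}. In (ii), the modified rates satisfy~\eqref{eq:margin} with the same $\bs v$, and $\gamma\ge1/K$ implies~\eqref{eq:K}.
\end{proof}

For given $\kappa$ and $\nu$, the correction to a deterministic design is therefore $O(\sqrt{\log K/K})$, regardless of the number of patches and layers.

\section{Illustration on a Complete--Ring Network}\label{sec:ring}

Under Assumption~\ref{as:margin}, the deterministic number of infected individuals falls below one within time $O(\log N)$. We show that the additional term in Theorem~\ref{thm:main}(ii) cannot be removed, even when the classes differ only in how they travel.

\begin{theorem}[\bit{Sharpness of the extinction time}]\label{thm:ring}
There are absolute constants $c,C>0$ with the following property. Let $0<\nu\le1/20$, and let $K\ge C\log(1/\nu)$ and $\ell\ge1$ be integers. There is a model with one ring layer and one complete layer, two classes of equal size, and class-independent infection and recovery rates, such that:
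\begin{enumerate}
\item Assumptions~\ref{as:stat}--\ref{as:cut} hold with these $K$ and $\nu$ and with margin $(1/288,8)$, and $K\ell\le\log N\le CK\ell$;
\item if everybody is infected initially, then with probability at least $1-N^{-c}$,
\[
\Text\ge c\Big(\log N+\frac{(\log N)^2}{K^2\nu}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $G=K\ell$ and $k=\lceil e^{502G}\rceil$. Place $k$ cities on a ring, with $9\ell$ villages between consecutive cities. Each class has mean size $G$ in a city and $K$ in a village, so $N=20Gk$. Residents jump to each neighbor on the ring at rate $\nu$ from a village and $\nu/\ell$ from a city. Travelers jump at rate $7/2$ to a patch drawn from their stationary distribution. Both layers are reversible and satisfy Assumption~\ref{as:cut}.

The recovery rate is $1/2$ everywhere. The infection rate is $3/4$ in cities and $1/40$ in villages. Let $\bs v$ equal $8$ for residents, $2$ for travelers in cities, and $1$ for travelers in villages. The entries of $A\bs v$ are at most $-1/4$, $-2/5$ and $-3/80$, respectively. Thus $A\bs v\le-\bs v/32$, and Proposition~\ref{prop:margin} gives statement (i).

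\smallskip\noindent\textbf{A long-lived crowded city:}
By~\eqref{eq:binom}, a given city initially contains at least $60G$ residents with probability at least $e^{-250G}$. By McDiarmid's inequality, such a city exists except with probability at most $\exp(-e^{2G}/(5G))$. Condition on the initial positions of the residents, choose such a city, and mark $60G$ of its residents.

Let $t_0=\ell^2/(4096\nu)$ and $s\le t_0$. By stationarity, a marked resident is in any given village at time $s$ with probability at most $K/G=1/\ell$. It is therefore in a village within distance $\ell/16$ with probability at most $1/8$. Its displacement is a martingale with variance at most $2\nu s$, so it is farther away with probability at most $1/8$. Hence it is in the city with probability at least $3/4$.

It follows that, at time $s$, the city contains at most $30G$ marked residents with probability at most $e^{-7G}$. It contains at least $2G$ travelers with probability at most $e^{-G/3}$. The first count drops from $30G$ at rate at most $3G$, and the second rises at rate at most $7G/2$. So, except with probability at most $CG(1+t_0)e^{-G/3}$, the city contains at least $30G$ residents and at most $2G$ travelers throughout $[0,t_0]$.

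\smallskip\noindent\textbf{Survival in that city:}
Let $Y$ be the number of infected residents in the city. While these two bounds hold and $Y\le2G$, the count $Y$ rises at rate at least $\frac34\cdot\frac{28}{32}Y\ge0.65Y$ and falls at rate at most $(\frac12+2\nu)Y\le0.6Y$. Hence $(12/13)^Y$ is a supermartingale in this range. After a jump from $2G+1$ to $2G$, the probability that $Y$ reaches $0$ before returning to $2G+1$, with the bounds still holding, is at most $(12/13)^{2G}\le e^{-G/7}$. Such jumps occur at rate at most $2G$. Altogether,
\[
\Prob(\Text\le t_0)\le CG(1+t_0)e^{-G/7}\le N^{-c},
\]
since the hypothesis on $K$ gives $t_0\le G^2e^{G/20}$ when its constant is large enough. Moreover, $t_0\ge c(\log N)^2/(K^2\nu)$.

Finally, extinction requires every individual to recover at least once. Therefore $\Prob(\Text\le\log N)\le(1-N^{-1/2})^N\le e^{-\sqrt N}$. The two bounds prove statement (ii).
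\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}

For stationary dispersal, bounded rates and a fixed stability margin, we showed that the deterministic criterion for multi-layer SIS epidemics is valid once the sub-populations exceed a constant times $\log\min\{N,2/\nu\}$. If no class has fewer than a constant times $\log N$ members, the extinction time is $O(\log N+(\log N)^2/(K^2\nu))$ with high probability. Two-layer examples show that both orders are optimal for sufficiently weak fixed margins.

Our constants are far too large for numerical use, and realistic values would be of interest. We have not determined whether the dependence on $\kappa$ in~\eqref{eq:K} is necessary. Persistence above the threshold, uniformly over networks, also remains open. So does the case in which dispersal depends on infection status, where our dual process is not available.

\appendix

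\subsection{Proof of Lemma~\ref{lem:heat}: Spreading of one individual}

Fix a class $\alpha$ and a starting patch $i_0$, and let $P_t=e^{tQ^\alpha}$. Define
\[
f_j(t)=P_t(i_0,j)/x_j^\alpha,\qquad u(t)=\sum_jx_j^\alpha f_j(t)^2 .
\]
Then $\sum_jx_j^\alpha f_j=1$ and $\max_jf_j\ge u$. Stationarity gives
\[
-\dot u=\sum_{i\ne j}x_i^\alpha q_{ij}^\alpha(f_i-f_j)^2 .
\]

Suppose that $u\ge2/N^\alpha$. The set $\{j:f_j>u/2\}$ is nonempty and has $x^\alpha$-mass less than $2/u$. It is therefore a proper subset of the patches, with $k\le2/(uK)$ elements. Arrange the values of $f$ in decreasing order, and let $d_1,\dots,d_k$ be the first $k$ gaps between consecutive values. Their sum is at least $u/2$.

Each gap defines a cut, which carries a flux of at least $\nu K$ in each direction. Also, $(f_i-f_j)^2$ is at least the sum of the squares of the gaps between $f_i$ and $f_j$. Hence
\[
-\dot u\ge2\nu K\sum_{r=1}^kd_r^2\ge\frac{2\nu K}{k}\Big(\frac u2\Big)^2\ge\frac{\nu K^2u^3}4 .
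\]
Thus $u^{-2}$ grows at rate at least $\nu K^2/2$ as long as $u\ge2/N^\alpha$. Since $u$ is non-increasing,
\[
u(t/2)\le\max\big\{2/N^\alpha,\;2/(K\sqrt{\nu t})\big\}.
\]

The reversed chain also satisfies Assumption~\ref{as:cut}, so it obeys the same bound. Finally,
\[
\frac{\hat P_t^\alpha(i,j)}{x_j^\alpha}=\sum_hx_h^\alpha\,\frac{\hat P_{t/2}^\alpha(i,h)}{x_h^\alpha}\,\frac{P_{t/2}(j,h)}{x_h^\alpha},
\]
and the Cauchy--Schwarz inequality completes the proof. \hfill$\square$

\end{document}
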